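# Langevin Monte Carlo without a global smoothing radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Langevin sampler can handle a nonsmooth log-density by querying gradients at Gaussian perturbations of its iterates. Existing guarantees use a single perturbation radius, which must suit the roughest point of the potential. We show that the radius can be chosen locally, by retrying each failed step twice at a smaller radius. For every strongly log-concave target, this recursion contracts the Kullback–Leibler divergence at a rate that does not depend on where the steps fail. Its cost depends on the average roughness of the potential, which convexity keeps small. For a convex potential with $\alpha$-Hölder gradients and a Gaussian regularizer, we obtain a high-accuracy sampler that uses $\widetilde O(d^{\alpha(1+\alpha)/(1+3\alpha)})$ queries from a cold start. This improves on $\widetilde O(d^{\alpha/(1+\alpha)})$ for every $\alpha\in(0,1)$, and the underlying radius is sharp for isotropic Gaussian proposals. For $\ell_1$ analysis priors, the bound improves from $\widetilde O(d)$ to $\widetilde O(d^{2/3})$.

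## 1 Introduction

Many posterior distributions on $\mathbb R^d$ have the form
$$\bar p^*(x)\propto e^{-\bar U(x)},\qquad \bar U=U+\psi,$$
where $\psi$ is smooth and strongly convex, while $U$ is convex but not smooth. Chatterji, Diakonikolas, Jordan and Bartlett (2020) proposed sampling from them with Perturbed Langevin Monte Carlo,
$$y_{k+1}=y_k-\eta\nabla\bar U(y_k+\mu\omega_k)+\sqrt{2\eta}\,\xi_k, \tag{P-LMC}$$
where $\omega_k,\xi_k$ are standard Gaussian vectors. They proved polynomial mixing times when $\nabla U$ is $\alpha$-Hölder. Later samplers control the bias by rejection. They use about $\mu^{-2}$ queries, where $\mu$ is a radius at which the density looks Gaussian. In all of these guarantees, $\mu$ is one number that must work everywhere.

Sparse Bayesian inference shows why this is wasteful. Let $U(x)=\|\Phi x\|_1$ for a dictionary $\Phi$ with $O(d)$ rows. At the origin all kinks of $U$ meet, and the radius must be about $d^{-1/2}$. At a typical point, a perturbation crosses only a fraction $\mu$ of the kinks, so a radius of $d^{-1/3}$ should do. However, a high-accuracy sampler cannot ignore atypical points, and a step size that depends on the position generally changes the stationary law. This leads to the question:

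> *Can the smoothing radius be chosen locally, and how large can it then be?*

We answer both parts. Below, $\widetilde O$ hides powers of $\log(d/\varepsilon)$, where $\varepsilon$ is the error in total variation.

**Main Theorem (Informal).** *There is a recursive scheme for choosing the radius locally, with the following properties.*

1. *When its successful steps are exact, one sweep preserves any strongly log-concave target and contracts the KL divergence by a factor $2/3$, whatever local rule decides success.*
2. *Let $\psi=\|x\|^2/2$, and let $U$ be convex with $\alpha$-Hölder gradients and Hölder constant $O(1)$. Started within $O(\sqrt d)$ of the mode, the scheme generates a sample in $\widetilde O\big(d^{\frac{\alpha(1+\alpha)}{1+3\alpha}}\big)$ expected queries. For analysis priors $\|\Phi x\|_p^p$ with $p\in[1,2]$, it uses $\widetilde O(d^{2/(p+2)})$ queries.*
3. *For $\alpha\in(0,1)$, the radius $d^{-\frac{\alpha(1+\alpha)}{2(1+3\alpha)}}$ is sharp. At a large constant multiple of it, there are potentials in the class whose local conditional laws are nearly singular to every isotropic Gaussian.*

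Precise statements are given in Theorems 3.1 and 3.5, Proposition 3.7 and Corollary 4.1.

The proof has three ingredients. First, two retries at slightly more than half the variance compensate for a failed step. Second, for a convex potential, the agreement of two successive perturbed gradients certifies that the radius is small enough. Third, convexity bounds the variance of a perturbed gradient by a power of the smoothed Laplacian. We show that this Laplacian is small on average along the run, even from a cold start.

### 1.1 Related work

Unadjusted methods for nonsmooth potentials (Durmus et al., 2019; Chatterji et al., 2020; Lehec, 2023) have polynomial dependence on $1/\varepsilon$. Polylogarithmic dependence comes from the proximal sampler (Titsias and Papaspiliopoulos, 2018; Lee et al., 2021; Chen et al., 2022), applied to nonsmooth potentials by Gopi et al. (2022) and Liang and Chen (2024).

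The closest work is that of Fan et al. (2023). They implement a proximal step when $\mu^{-2}\gtrsim L^{2/(1+\alpha)}d^{\alpha/(1+\alpha)}$ up to logarithms, where $L$ is the Hölder constant. Chen et al. (2026a) reach the same exponent using only gradients, and Vence-Nogueira (2026) gives an exact step for $\alpha=0$. These steps do not require convexity. To our knowledge, $d^{\alpha/(1+\alpha)}$ is the best high-accuracy bound for $\alpha\in(0,1)$ even with convexity. For $\|\Phi x\|_p^p$, it gives $d^{1/p}$. Our acceptance step, which compares values at two Gaussian points, follows Fan et al.

With Lipschitz gradients, much smaller exponents are known (Chen et al., 2026b,c), down to $d^{o(1)}$ at fixed accuracy (OpenAI, 2026; Guo et al., 2026). We do not improve on the case $\alpha=1$. Xin and Zhang (2026) use averaged curvature to bound the bias of Moreau-smoothed LMC.

Locally adaptive step sizes that preserve the target appear in autoMALA (Biron-Lattes et al., 2024) and AutoStep (Liu et al., 2024). We know of no mixing bound for these methods that is uniform over the adaptation rule. Revealing the current point through ever finer Gaussian observations is the idea behind the crumbs of Neal (2003) and stochastic localization (Eldan, 2013; Chen and Eldan, 2022). What we add is the branching schedule and its analysis. Our lower bound, like that of Chewi et al. (2021) for MALA, uses a product of fine-scale perturbations.

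### 1.2 Outline

Section 2 fixes notation. Section 3 presents the sampler and the main theorems. Section 4 treats analysis priors, and Section 5 concludes. Deferred proofs are in the appendix.

## 2 Preliminaries

We make two assumptions.

**(A1)** $U:\mathbb R^d\to\mathbb R$ is convex and $(L,\alpha)$-weakly smooth, for some $L>0$ and $\alpha\in[0,1]$. That is, its subgradients satisfy $\|\nabla U(x)-\nabla U(y)\|\le L\|x-y\|^\alpha$.

**(A2)** $\psi$ is $\lambda$-strongly convex and $m$-smooth.

A query returns the value and a subgradient of $\bar U$. The origin is our initial guess. The letters $\omega,\xi$ denote independent standard Gaussian vectors, and $\lesssim$ hides absolute constants.

**Composite potentials.** We rescale so that $\lambda=1$, which replaces $L$ by $L\lambda^{-(1+\alpha)/2}$. Put $\kappa=m/\lambda$. The function $V=\bar U-\|x\|^2/2$ is the sum of $U$ and a convex function with $(\kappa-1)$-Lipschitz gradient. Define
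$$\Lambda=(d+\|\nabla V(0)\|^2)^{1/2},\qquad b=\kappa+L\Lambda^{\alpha-1},\qquad R=b^2\Lambda .$$
Since $\|x\|^\alpha\le\Lambda^{\alpha-1}(\Lambda+\|x\|)$, we have
$$\|\nabla V(x)-\nabla V(0)\|\le b(\Lambda+\|x\|),\qquad R\ge\max\{Ld^{\alpha/2},\kappa\sqrt d\}. \tag{2.1}$$
If $\kappa=O(1)$, $\|\nabla V(0)\|=O(\sqrt d)$ and $L=O(d^{(1-\alpha)/2})$, then $R=O(\sqrt d)$.

The *local target* with center $c$ and radius $\mu=\sqrt t$ is
$$\nu_{c,t}(x)\propto\exp\big(-V(x)-\|x-c\|^2/(2t)\big).$$
It is $(1/t)$-strongly log-concave, and $\nu_{0,1}=\bar p^*$.

**Properties of weakly smooth functions.** Let $D(y,x)=U(y)-U(x)-\langle\nabla U(x),y-x\rangle$. Assumption (A1) gives $0\le D(y,x)\le L\|y-x\|^{1+\alpha}$. We use a standard form of cocoercivity.

**Lemma 2.1.** *If $0\le D(y,x)\le L\|y-x\|^{1+\alpha}$ for all $x,y$, then*
$$\|\nabla U(y)-\nabla U(x)\|\le2L^{\frac1{1+\alpha}}D(y,x)^{\frac\alpha{1+\alpha}}.$$

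**Gaussian smoothing.** Write $U_\mu(y)=\mathbb E\,U(y+\mu\omega)$, and define
$$\sigma_U^2(y,\mu)=\mathbb E\|\nabla U(y+\mu\omega)-\nabla U_\mu(y)\|^2,\qquad B(y,\mu)=\mu^2\Delta U_\mu(y).$$
Define $V_\mu$ and $\sigma_V^2$ in the same way.

**Lemma 2.2.** *We have $\sigma_V^2\le2\sigma_U^2+2(\kappa-1)^2\mu^2d$, and*
$$\sigma_U^2\le\min\Big\{L^2(\mu^2d)^\alpha,\ \ 2L^{\frac2{1+\alpha}}B^{\frac{2\alpha}{1+\alpha}}\Big\}.$$

The first term in the minimum is the variance bound of Chatterji et al. It is attained, up to a constant, by $\|x\|^{1+\alpha}$ at the origin. The second term is the one that is small on average.

**Distances between probability measures.** We write $\mathrm{TV}$, $\mathrm{KL}(\cdot|\cdot)$ and $W_2$ for total variation distance, Kullback–Leibler divergence and 2-Wasserstein distance. Appendix A lists the standard facts (F1)–(F4) that we use.

## 3 Sampling for composite potentials

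### 3.1 First attempt: Ordinary backtracking

Suppose that $x\sim\nu_{c,t}$ and that we observe $x$ with Gaussian noise. The conditional law of $x$ is then a local target with a smaller radius. We can keep observing until the local target is easy to sample, and then resample $x$ from it. If the decision to stop uses only the observations, this preserves the target. However, the move is as small as the final radius, so the progress of an iteration depends on the stopping rule. Branching removes this dependence.

### 3.2 Retrying twice

Define the variances
$$t_j=\mu_j^2=2^{-j}(1+j/3)^2,\qquad q_j=\frac{t_{j+1}}{t_j}=\frac12\Big(\frac{j+4}{j+3}\Big)^2<1 .$$
Let $\mathsf{Try}(j,c)$ be a randomized procedure that either returns a point or fails. It does not see the current point $x$.

> **$\mathsf{Move}(j,c,x)$.** Call $\mathsf{Try}(j,c)$. If it returns a point, return that point. Otherwise perform the following *retry* twice, with fresh noise, and return $x$:
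> $$c'\leftarrow q_jc+(1-q_j)x+\sqrt{(1-q_j)t_{j+1}}\;\omega,\qquad x\leftarrow\mathsf{Move}(j+1,c',x).$$

A *sweep* is the update $x\leftarrow\mathsf{Move}(0,0,x)$. We call $\mathsf{Try}$ an *exact rule* if it returns a sample of $\nu_{c,t_j}$ with some probability $\pi_j(c)$ and fails otherwise. The measurable functions $\pi_j$ are arbitrary. The rule has *bounded depth* if $\pi_J\equiv1$ for some $J$.

**Theorem 3.1.** *Let $V$ be any convex function. Under any exact rule of bounded depth, the kernel $P$ of $\mathsf{Move}(j,c,\cdot)$ satisfies, for every law $\rho$,*
$$\mathrm{KL}(\rho P|\nu_{c,t_j})\le\Big(1-\frac1{j+3}\Big)\mathrm{KL}(\rho|\nu_{c,t_j}).$$
*In particular, a sweep preserves $\bar p^*$ and contracts the divergence from it by a factor $2/3$.*

*Proof.* We use downward induction on $j$. The claim is trivial at level $J$. Write $\nu=\nu_{c,t_j}$ and $q=q_j$, and assume $\mathrm{KL}(\rho|\nu)<\infty$.

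A retry sets $c'=qc+(1-q)(x+\sqrt s\,\omega)$ with $s=t_{j+1}/(1-q)$. Since $1/t_j+1/s=1/t_{j+1}$, the conditional law of $x\sim\nu$ given $c'$ is $\nu'=\nu_{c',t_{j+1}}$. Let $\rho'$ be the conditional law of $x\sim\rho$ given $c'$.

By (F3), the divergence between the two laws of $c'$ is at most $(1-q)\mathrm{KL}(\rho|\nu)$. The chain rule therefore gives
$$\mathbb E\,\mathrm{KL}(\rho'|\nu')\ge q\,\mathrm{KL}(\rho|\nu). \tag{3.1}$$
Let $P'$ be the kernel of the recursive call, and let $\rho^+$ be the law of $x$ after the retry. Apply the chain rule before and after the call, and then discard $c'$. This gives
$$\mathrm{KL}(\rho^+|\nu)\le\mathrm{KL}(\rho|\nu)-\mathbb E\big[\mathrm{KL}(\rho'|\nu')-\mathrm{KL}(\rho'P'|\nu')\big]. \tag{3.2}$$
Put $n=j+3$. By (3.1), (3.2) and induction, one retry contracts by the factor $1-\frac q{n+1}=1-\frac{n+1}{2n^2}$. Two retries contract by
$$1-\frac1n-\frac1{n^2}+\frac{(n+1)^2}{4n^4}\le1-\frac1n .$$
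Finally, $\rho P$ is a mixture of $\nu$ and the law after two retries, and KL is convex. ∎

The factor $(1+j/3)^2$ in the schedule matters. Take $V=0$ and a rule that fails until level $J$. A sweep then multiplies the mean by $1-\theta_0$, where $\theta_J=1$ and $1-\theta_j=(1-q_j\theta_{j+1})^2$. Plain halving, $q_j=1/2$, would give $\theta_0\to0$ as $J\to\infty$.

### 3.3 Gaussian smoothing as a test

We now implement $\mathsf{Try}$. Fix an integer $\ell\ge1$, and put $N_j=30(\ell+j)$ and $r_j=1/(3\sqrt{N_j})$.

> **$\mathsf{Try}(j,c)$.** Set $g=0$. Repeat the following round $N_j$ times, and fail if no round returns.
> 1. Draw $y=c-t_jg+\mu_j\omega$ and $z=c-t_jg+\mu_j\xi$.
> 2. If $\mu_j\|\nabla V(y)-g\|\le r_j$, return $z$ with probability $\min\{1,e^{V(y)-V(z)-\langle g,y-z\rangle-1}\}$.
> 3. Set $g\leftarrow\nabla V(y)$.

As in (P-LMC), the proposal is a Langevin step whose gradient was queried at a perturbed point. The procedure is almost exact even when the radius is far too large.

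**Lemma 3.2.** *For every convex $V$, there is an exact rule with the following two properties. It fails with probability at most that of $\mathsf{Try}(j,c)$. The law of the outcome of $\mathsf{Try}(j,c)$ is at most $1+e^{-N_j}$ times the law of its outcome.*

To bound the failure probability, let $G_j(c)^2=\mathbb E\|\nabla V(c+\mu_j\omega)\|^2$. Let $\sigma_j^2(c)$ and $B_j(c)$ be the suprema of $\sigma_V^2(y,\mu_j)$ and $B(y,\mu_j)$ over the ball
$$\|y-c\|\le2t_jG_j(c)+2\mu_j. \tag{3.3}$$

**Lemma 3.3.** *$\mathsf{Try}(j,c)$ fails with probability at most*
$$\big(1+24\sqrt{N_j}\,G_j(c)\big)e^{-3(\ell+j)}+10^6N_jt_j\sigma_j^2(c).$$
*The last term can be dropped if $10^6N_jt_j\sup_{y\in\mathbb R^d}\sigma_V^2(y,\mu_j)\le1$.*

A sweep makes at most $2^j$ calls at level $j$. For a function $F$ of a call, let $\mathbb E_jF$ be $2^{-j}$ times the expected sum of $F$ over those calls. Thus $\mathbb E_j$ is integration against a measure of mass at most one. The next lemma is the main estimate, and it does not need a warm start.

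**Lemma 3.4.** *Consider a sweep under any exact rule of bounded depth, with input law $\rho$ satisfying $\mathrm{KL}(\rho|\bar p^*)\le2b^2\Lambda^2$. Then*
$$\mathbb E_jG_j^2\lesssim R^2,\qquad \mathbb E_jB_j\lesssim(j+3)^6L\big(t_jR^{1+\alpha}+\mu_j^{1+\alpha}\big).$$

We can now state the main result.

**Theorem 3.5.** *Assume (A1) and (A2). Let $\varepsilon\in(0,1)$, and let $\ell\ge\log(2R/\varepsilon)$ be an integer. Draw $x\sim\mathcal N(-\nabla V(0),I)$ and run $6\ell$ sweeps. The algorithm terminates almost surely, and its output is within $\varepsilon$ of $\bar p^*$ in total variation. The expected number of queries is at most an absolute constant times*
$$\ell^{O(1)}\Big(1+(\kappa-1)\sqrt d+\min\Big\{(L^2d^\alpha)^{\frac1{1+\alpha}},\ (L^2R^{2\alpha})^{\frac{1+\alpha}{1+3\alpha}}\Big\}\Big).$$

*Proof.* We first analyze the exact rule of Lemma 3.2, modified to return an exact sample whenever level $J$ is reached. No bound will depend on $J$.

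*Accuracy.* Let $\rho_0$ be the initial law. By (F1) and (2.1),
$$\mathrm{KL}(\rho_0|\bar p^*)\le\tfrac12\mathbb E_{\rho_0}\|\nabla V(x)-\nabla V(0)\|^2\le2b^2\Lambda^2\le 2R^2 .$$
By Theorem 3.1, Lemma 3.4 applies to every sweep. By Pinsker's inequality, the final error is at most $(2/3)^{3\ell}R\le\varepsilon/2$.

*Cost.* Let $F_j$ be the expected number of failed level-$j$ calls in a given sweep. Then $F_j\le2^j\le(j+3)^2/t_j$. Lemmas 3.3 and 3.4, together with $R\le e^\ell$, give
$$F_j\lesssim(2/e)^j+(j+3)^2N_j\,\mathbb E_j\sigma_j^2 .$$
By Lemma 2.2 and (2.1), $\sigma_V^2\le4R^2\le e^{2\ell}$ everywhere. Hence the second term can be dropped for $j\ge C\ell$, where $C$ is an absolute constant. Each failure causes two calls, and a level-$j$ call of $\mathsf{Try}$ uses at most $2N_j$ queries. The expected cost of the sweep is therefore at most a constant times
$$\ell^{O(1)}\Big(1+\max_{j\le C\ell}\min\{t_j^{-1},\mathbb E_j\sigma_j^2\}\Big). \tag{3.4}$$

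By Lemma 2.2, $\mathbb E_j\sigma_j^2$ is at most a constant times $(\kappa-1)^2t_jd$ plus the contribution of $U$. That contribution is at most a constant times $L^2(t_jd)^\alpha$. By Lemma 3.4 and Jensen's inequality, it is also at most a constant times
$$(j+3)^6\Big(L^2R^{2\alpha}t_j^{\frac{2\alpha}{1+\alpha}}+L^2t_j^\alpha\Big). \tag{3.5}$$
Apply $\min\{t^{-1},At^\gamma\}\le A^{1/(1+\gamma)}$ to each term. The last term of (3.5) gives $L^{2/(1+\alpha)}$. This is at most $(L^2R^{2\alpha})^{(1+\alpha)/(1+3\alpha)}$, because $R\ge\max\{1,L\}$. We obtain the stated cost.

*The implemented algorithm.* Truncate it at level $J$ in the same way. By Lemma 3.2, the law of its sequence of centers and outcomes is at most
$$\exp\Big(6\ell\sum_j2^je^{-N_j}\Big)\le\exp(e^{-\ell})$$
times the corresponding law under the exact rule. This adds at most $e^{-\ell}\le\varepsilon/2$ to the error, and multiplies the cost bound by at most $e$. It also shows that level $J$ is reached with probability $O(\ell(2/e)^J)$ for large $J$. Letting $J\to\infty$ proves termination and both bounds. ∎

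**Remark 3.6.** Take $\kappa=1$, $L=O(1)$ and $\|\nabla V(0)\|=O(\sqrt d)$. The cost is $\widetilde O(d^{\alpha(1+\alpha)/(1+3\alpha)})$. This improves on $d^{\alpha/(1+\alpha)}$ for every $\alpha\in(0,1)$, since $(1+\alpha)^2<1+3\alpha$. For example, $\alpha=1/3$ gives $d^{2/9}$ in place of $d^{1/4}$. The parameters $L,\alpha,m$ enter the algorithm only through the logarithm $\ell$.

The exponent has a geometric meaning. Start from $X\sim\bar p^*$ and let all calls above level $j$ fail. With $t=t_j$, a level-$j$ center then has the law of
$$c=(1-t)X+\sqrt{t(1-t)}\,\xi. \tag{3.6}$$
The solution $y$ of $y=c-t\nabla V_{\sqrt t}(y)$ is a proximal point of $c$, so it lies in the ball (3.3). By (F1), $\mathrm{KL}(\mathcal N(y,tI)|\nu_{c,t})\le t\sigma_j^2(c)/2$. In the setting of Remark 3.6, (3.5) thus shows that typical local targets are nearly Gaussian once $1/t$ exceeds $d^{\alpha(1+\alpha)/(1+3\alpha)}$ by a polylogarithmic factor. This threshold cannot be improved.

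**Proposition 3.7.** *There are absolute constants $L_0,c_0>0$ with the following property. Fix $\alpha\in(0,1)$ and $A\ge1$. Let $t=A\,d^{-\alpha(1+\alpha)/(1+3\alpha)}$ and $\psi=\|x\|^2/2$. For all large $d$, there is a convex $(L_0,\alpha)$-weakly smooth $U$ with $\nabla U(0)=0$ such that, with probability $1-o(1)$ over (3.6),*
$$\inf_{y\in\mathbb R^d,\ t'>0}\mathrm{TV}\big(\nu_{c,t},\mathcal N(y,t'I)\big)\ge1-\exp\big(-c_0A^{\frac{1+3\alpha}{1+\alpha}}\big).$$

## 4 Sampling for sparsity-promoting potentials

The bound (3.4) adapts to structure that the Hölder constant does not capture. We apply it to the motivating example of Chatterji et al. The function $\psi$ may include a smooth convex likelihood term, and no proximal map is needed.

**Corollary 4.1.** *Let $U(x)=\|\Phi x\|_p^p$, where $p\in[1,2]$ and $\Phi$ has rows $\phi_1,\dots,\phi_n$. Suppose that $\|\Phi\|_{\rm op}$, $\max_i\|\phi_i\|^{-1}$, $\kappa$ and $\|\nabla V(0)\|/\sqrt d$ are $O(1)$. Then the algorithm of Theorem 3.5, with $\ell=\lceil\log(2R/\varepsilon)\rceil$, uses $\widetilde O(d^{2/(p+2)})$ queries in expectation.*

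*Proof.* Constants here depend on the four assumed bounds. These bounds give $n\lesssim\|\Phi\|_F^2\lesssim d$. The derivative of $u=|\cdot|^p$ is $(p-1)$-Hölder with constant $4$. By Hölder's inequality, (A1) holds with $\alpha=p-1$ and $L\lesssim d^{(2-p)/2}$. Hence $R\lesssim\sqrt d$.

Let $Z,Z'$ be independent real Gaussians with a common density $\varphi$ and variance $s^2$. For every $x$,
$$\mathbb P(Z<x<Z')\lesssim s\varphi(x),\qquad \mathbb E[Z'-Z;\,Z<x<Z']=s^2\varphi(x).$$
For $Z<Z'$, we have $(Z'-Z)^{p-1}\le s^{p-1}(1+(Z'-Z)/s)$. Therefore
$$\operatorname{Var}u'(Z)\le4\int\mathbb E\big[(Z'-Z)^{p-1};\,Z<x<Z'\big]\,du'(x)\lesssim s^p\int\varphi\,du'.$$
Apply this to each $\langle\phi_i,y+\mu\omega\rangle$, with density $\varphi_i$ and $s_i=\mu\|\phi_i\|$. Since $B=\sum_is_i^2\int\varphi_i\,du'$, we obtain $\sigma_U^2\lesssim\mu^{p-2}B$. Lemma 3.4 now gives
$$\mathbb E_j\sigma_j^2\lesssim(j+3)^6\big(\mu_j^pd+\mu_j^{2p-2}d^{(2-p)/2}+\mu_j^2d\big).$$
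In (3.4), these three terms contribute $d^{2/(p+2)}$, $d^{(2-p)/(2p)}$ and $d^{1/2}$. The first is the largest. ∎

**Remark 4.2.** The exponent $2/(p+2)$ is smaller than $1/p$ for every $p<2$. For $p=1$, it is $2/3$ in place of $1$.

## 5 Discussion

With a locally chosen radius, the cost of sampling is governed by the typical variance of a perturbed gradient. We determined the resulting radius for convex weakly smooth potentials, up to logarithmic factors.

Proposition 3.7 limits isotropic Gaussian proposals. It is not a lower bound for all algorithms, and techniques developed for smooth potentials may give smaller exponents. Since Theorem 3.1 accepts any exact rule, such techniques could be used inside $\mathsf{Try}$. We also leave open whether the polynomial dependence of the improved bound on $R$ can be removed.

# Appendix

## A Additional background

Let $\nu$ be $(1/t)$-strongly log-concave with mode $x^*$, and let $\rho$ be any law.

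**(F1)** The log-Sobolev and Talagrand inequalities hold (Bakry et al., 2014):
$$\mathrm{KL}(\rho|\nu)\le\tfrac t2\mathbb E_\rho\|\nabla\log(\rho/\nu)\|^2,\qquad W_2^2(\rho,\nu)\le2t\,\mathrm{KL}(\rho|\nu).$$

**(F2)** $\mathbb E_\nu\|x-x^*\|^2\le td$ (Durmus and Moulines, 2019, Proposition 1; the nonsmooth case follows by approximation). With concentration, this gives $\nu(\|x-x^*\|>2\sqrt{td})\le e^{-d/2}$.

**(F3)** Convolving both $\rho$ and $\nu$ with $\mathcal N(0,sI)$ multiplies $\mathrm{KL}(\rho|\nu)$ by at most $(1+s/t)^{-1}$ (Chen et al., 2022, forward step in the proof of Theorem 3).

**(F4)** Under the standard Gaussian law, a centered $K$-Lipschitz function $F$ satisfies $\mathbb Ee^{sF}\le e^{s^2K^2/2}$. Every centered $F$ satisfies $\|F\|_{L^4}\lesssim\|\nabla F\|_{L^4}$. Polynomials of degree at most two satisfy $\|F\|_{L^4}\le3\|F\|_{L^2}$.

## B Proofs for Gaussian smoothing

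**Proof of Lemma 2.1.** Let $w=\|\nabla U(y)-\nabla U(x)\|$. Move a distance $s$ from $y$ against the gradient of the nonnegative function $D(\cdot,x)$. This gives $0\le D(y,x)-sw+Ls^{1+\alpha}$. Take $s=(D(y,x)/L)^{1/(1+\alpha)}$, or let $s\downarrow0$ if $D(y,x)=0$. ∎

**Proof of Lemma 2.2.** Let $Z,Z'\sim\mathcal N(y,\mu^2I)$ be independent. Then $\sigma_U^2=\frac12\mathbb E\|\nabla U(Z)-\nabla U(Z')\|^2$, and similarly for $V$. The bound on $\sigma_V^2$ and the first bound on $\sigma_U^2$ follow from (A1), (A2) and Jensen's inequality. Gaussian integration by parts gives
$$\mathbb ED(Z',Z)=\mathbb E\langle\nabla U(Z),Z-y\rangle=B(y,\mu).$$
Lemma 2.1 and Jensen's inequality now give the second bound on $\sigma_U^2$. ∎

The next lemma transfers roughness from one level to the next. Put $s_j=2^{-j}$ and $a_j=s_j/t_j=9/(j+3)^2$, and define
$$\Gamma_j(y)=\frac2{s_j}\Big(U_{\sqrt{t_j+s_j}}(y)-U_{\sqrt{t_j}}(y)\Big)\ge0 .$$

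**Lemma B.1.** *The functions $\Gamma_j$ have the following properties.*

1. *$B(y,\mu_j)\le\sqrt2\,t_j\Gamma_j(y)$, and $\Gamma_0\le2Ld^{(1+\alpha)/2}$.*
2. *$\mathbb E\,\Gamma_{j+1}(y+\sqrt{t_j-t_{j+1}}\,\omega)\le\sqrt{1+a_j}\,\Gamma_j(y)$.*
3. *$\Gamma_j^{1/(1+\alpha)}$ is $4(L/s_j)^{1/(1+\alpha)}$-Lipschitz.*

*Proof.* Put $\Delta_t=\Delta U_{\sqrt t}(y)\ge0$. By the heat equation, $\Gamma_j(y)$ is the average of $\Delta_t$ over $[t_j,t_j+s_j]$. The function $\mu\mapsto U_\mu(y)$ is convex with derivative $\mu\Delta_{\mu^2}$, so $\sqrt t\,\Delta_t$ is nondecreasing in $t$. Thus
$$\Delta_t\le\sqrt{1+a_j}\,\Delta_{t'}\qquad\text{for }t_j\le t\le t'\le t_j+s_j .$$
This gives the bound on $B$. The left side of (2) is the average of $\Delta_t$ over $[t_j,t_j+s_j/2]$, so (2) also follows.

Let $Z=y+\mu_j\xi$ and $Z'=Z+\sqrt{s_j}\,\omega$. The function $Q=s_j\Gamma_j/2$ satisfies $Q(y)=\mathbb ED(Z',Z)$, which gives the bound on $\Gamma_0$. Its gradient is $\mathbb E[\nabla U(Z')-\nabla U(Z)]$. By Lemma 2.1 and Jensen's inequality,
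$$\|\nabla Q\|\le2L^{1/(1+\alpha)}Q^{\alpha/(1+\alpha)}.$$
Hence $Q^{1/(1+\alpha)}$ is $2L^{1/(1+\alpha)}$-Lipschitz, which proves (3). ∎

## C Omitted proofs from Section 3

In the first two proofs we omit the index $j$.

**Proof of Lemma 3.2.** Condition on the value of $g$ at the start of a round. Define the convex function
$$h(w)=V(c-tg+\mu w)-\mu\langle g,w\rangle$$
and the set $S=\{w:\|\nabla h(w)\|\le r\}$. The round returns $z$ with probability $\mathbf 1_S(\omega)\min\{1,e^{h(\omega)-h(\xi)-1}\}$.

The density of $z$ multiplied by $e^{-h(\xi)}$ is proportional to $\nu_{c,t}$. Removing the minimum with $1$ therefore increases the returned measure to a multiple of $\nu_{c,t}$. We bound the added mass, and may assume $S\ne\emptyset$.

Let $\underline h$ be the supremum of the tangent planes of $h$ at points of $S$. It is $r$-Lipschitz, it is at most $h$, and it equals $h$ on $S$. Put $Y=\underline h(\omega)-\underline h(\xi)$ and $s=1/(2r^2)\ge1$. By (F4), the added mass is at most
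$$\mathbb E(e^{Y-1}-1)_+\le\mathbb Ee^{s(Y-1)}\le e^{s^2r^2-s}=e^{-9N/4}.$$

Now sum over the rounds, and let $f$ be the failure probability. The returned measure is at most $\beta\nu_{c,t}$, for a number $\beta$ with
$$1\le\beta+f\le1+Ne^{-9N/4}\le1+e^{-N}.$$
The exact rule with success probability $\beta/(\beta+f)$ has both required properties. ∎

**Proof of Lemma 3.3.** Put $F(w)=\mu\nabla V(c+\mu w)$ and $\bar F(w)=\mathbb EF(w+\omega)$. The state $w=-\mu g$ starts at $0$ and evolves by
$$w^+=-\bar F(w)-\zeta,\qquad \zeta=F(w+\omega)-\bar F(w).$$
Let $\mathcal B$ be the ball of radius $\varrho=2\mu G(c)+2$ about the origin, and let $v=t\sigma_j^2(c)$. For the last assertion of the lemma, take instead $\mathcal B=\mathbb R^d$ and $v=t\sup_y\sigma_V^2(y,\mu)$. We may assume $10^6Nv\le1$, so that $\sqrt v\le r/300$.

For $w\in\mathcal B$, we have $\mathbb E\|\zeta\|^2\le v$. Also $\nabla\bar F(w)=\mathbb E[\zeta\omega^\top]$ has operator norm at most $\sqrt v$. In the case of the ball, $w\in\mathcal B$ and $\|\zeta\|\le1$ imply
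$$\|w^+\|\le\mu G(c)+\sqrt v\,\varrho+1\le\varrho.$$
So the state leaves the ball with probability at most $Nv$. It never leaves $\mathbb R^d$.

Define the residual $\chi(w)=8\|w+\bar F(w)\|/r$. If $w,w^+\in\mathcal B$, then
$$\chi(w^+)=\tfrac8r\|\bar F(w^+)-\bar F(w)-\zeta\|\le\sqrt v\,\chi(w)+16\|\zeta\|/r.$$
The right side has conditional mean at most $(\chi(w)+16)/300$.

If $\chi(w)\le1$, then, in the notation of the previous proof, $\mathbb E\|\nabla h\|^2\le v+r^2/64\le r^2/32$. Hence $\mathbb P(\omega\notin S)\le1/32$. By symmetry, $h(\omega)\ge h(\xi)$ with probability at least $1/2$. The round therefore returns with probability at least $15/(32e)>1/6$.

Let $M=1+\chi(w)$ until the procedure returns or the state leaves $\mathcal B$, and let $M=0$ afterwards. The conditional mean of its next value is at most
$$\tfrac56+\tfrac{17}{300}\quad\text{if }\chi\le1,\qquad 1+\tfrac{\chi+16}{300}\quad\text{if }\chi>1.$$
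Both are at most $0.9M$. Initially $M\le1+24\sqrt N\,G(c)$, and $0.9^N\le e^{-3(\ell+j)}$. Markov's inequality completes the proof. ∎

**Proof of Lemma 3.4.** The possible calls form a binary tree. For each call, condition on the event that it is made, and on its center and the centers of its ancestors. Let $H$ be the divergence of the conditional law of its input from its local target. Let $\delta$ be the amount by which the call decreases this divergence.

*Step 1: The inputs are close to local equilibrium.* By Theorem 3.1, $\delta\ge H/(j+3)$ at level $j$. Apply (3.2) to both retries and use convexity of KL. This shows that $\delta$ is at least the conditional expectation of the sum of the decreases of the children, where the sum is empty if $\mathsf{Try}$ succeeds. By induction, $2^j\mathbb E_j\delta\le\mathrm{KL}(\rho|\bar p^*)$. Since $2^{-j}(j+3)\le3t_j$,
$$\mathbb E_jH\le6t_jb^2\Lambda^2. \tag{C.1}$$

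Given that a call fails, let $x$ be the current point at the start of either retry, and let $c'$ be the resulting center. Failure is independent of the input, and the first retry does not increase the divergence. So the conditional law of $x$ has divergence at most $H$ from $\nu_{c,t_j}$. For a nonnegative function of the center, $\mathbb E_{j+1}$ is at most $\mathbb E_j$ applied to its conditional mean at $c'$, averaged over the two retries.

*Step 2: The centers have bounded second moments.* The mode of $\nu_{c,t}$ is a proximal point. It is therefore 1-Lipschitz in $c$, and it vanishes at $c=t\nabla V(0)$. By (F1) and (F2), in conditional $L^2$ norm,
$$\|x\|_{L^2}\le\|c\|+2\mu_j\Lambda+\mu_j\sqrt{2H},\qquad \|c'\|_{L^2}\le\|c\|+3\mu_j\Lambda+\mu_j\sqrt{2H}.$$
Minkowski's inequality, (C.1) and $\sum_j\mu_j<\infty$ give $\mathbb E_j\|c\|^2\lesssim b^2\Lambda^2$. By (2.1), $G_j(c)\le b(3\Lambda+\|c\|)$. Hence $\mathbb E_jG_j^2\lesssim R^2$.

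*Step 3: Roughness is nearly a supermartingale.* The two inequalities in (F1) give $W_2(\mathcal N(c,t_jI),\nu_{c,t_j})\le t_jG_j(c)$. We can therefore couple $x$ with $x^\circ\sim\mathcal N(c,t_jI)$ so that
$$\|x-x^\circ\|_{L^2}\le\sqrt{2t_jH}+t_jG_j(c).$$
By (C.1) and Step 2, the square of the right side has $\mathbb E_j$-mean $\lesssim t_j^2R^2$.

Define $c^\circ$ from $x^\circ$ by the formula for $c'$, with the same noise. Then $c^\circ\sim\mathcal N(c,(t_j-t_{j+1})I)$ and $\|c'-c^\circ\|\le\|x-x^\circ\|$. Put $Y_j=(\mathbb E_j\Gamma_j(c))^{1/(1+\alpha)}$. Parts (2) and (3) of Lemma B.1 and Minkowski's inequality in $L^{1+\alpha}$ give
$$Y_{j+1}\le\sqrt{1+a_j}\,Y_j+C(L/s_{j+1})^{\frac1{1+\alpha}}t_jR\le\sqrt{1+a_j}\,Y_j+C(j+3)^2L^{\frac1{1+\alpha}}R .$$
We have $Y_0\lesssim L^{1/(1+\alpha)}R$ and $\sum_ja_j<\infty$. It follows that $\mathbb E_j\Gamma_j\lesssim(j+3)^6LR^{1+\alpha}$.

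Finally, parts (1) and (3) of Lemma B.1, applied on the ball (3.3), give
$$B_j(c)\lesssim t_j\Gamma_j(c)+(j+3)^2L\big(t_jG_j(c)+\mu_j\big)^{1+\alpha}.$$
Apply $\mathbb E_j$ and use Step 2. ∎

## D Sharpness of the radius

We prove Proposition 3.7. Limits are taken as $d\to\infty$ with $\alpha$ and $A$ fixed. Put $\mu=\sqrt t$ and
$$n=\lceil t^{-\frac{1-\alpha}{1+\alpha}}\rceil,\quad k=\lfloor d/n\rfloor,\quad a=d^{\frac{\alpha-1}2},\quad r=\frac{n\mu}{10},\quad s=\frac1{10n},\quad\eta=ant .$$
Direct calculation gives $n,k\to\infty$ and
$$nt\to0,\qquad a^2n\to0,\qquad n^{1+\alpha}t^{1-\alpha}\to1,\qquad k\eta^2\to A^{\frac{1+3\alpha}{1+\alpha}} .$$
In particular, $r\le\sqrt n$ for large $d$, and $\eta\to0$.

**One block.** Let $\mathcal Z\ni0$ be a maximal $r$-separated subset of $\mathbb R^n$, with Voronoi cells $K_z$. Every point is within $r$ of $\mathcal Z$. Define
$$W(x)=\max_{z\in\mathcal Z}\{\langle z,x\rangle-\|z\|^2/2\},\qquad w(x)=\frac1{1+s}\min_y\Big\{W(y)+\frac{\|y-(1+s)x\|^2}{2s}\Big\}.$$
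The function $w$ is convex, and $\nabla w$ is $20n$-Lipschitz. The gradient $g=\nabla w(x)$ is characterized by $g\in\partial W(y)$ with $y=(1+s)x-sg$. Every element of $\partial W(y)$ is within $r$ of $y$, and $g-y=(1+s)(g-x)$. Hence
$$\|\nabla w(x)-x\|\le r,\qquad \nabla w=z\ \text{ on }\ K_z'=z+(K_z-z)/(1+s). \tag{D.1}$$

**The potential.** Split off $k$ disjoint blocks $x^{(i)}\in\mathbb R^n$, and let $U^0(x)=a\sum_iw(x^{(i)})$. For $\delta=\|x-x'\|\le\sqrt d$, (D.1) and the Lipschitz bound give
$$\|\nabla U^0(x)-\nabla U^0(x')\|\le a\delta+20an\min\{\delta,\mu\sqrt k\}\lesssim\delta^\alpha .$$
Here we used $an(\mu\sqrt k)^{1-\alpha}\le(n^{1+\alpha}t^{1-\alpha})^{1/2}$.

To control large distances, set $U(x)=\inf_y\{U^0(y)+3d^{\alpha/2}\|x-y\|\}$. Infimal convolution preserves uniform upper bounds on symmetric second differences, and $U$ is convex and $3d^{\alpha/2}$-Lipschitz. Thus
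$$U(x+h)+U(x-h)-2U(x)\lesssim\|h\|^{1+\alpha}\qquad\text{for all }x,h.$$
By convexity, the same bound holds for $D(x+h,x)$. Lemma 2.1 then shows that $U$ is $(L_0,\alpha)$-weakly smooth.

On the ball $\|x\|\le2\sqrt d$, we have $\|\nabla U^0\|\le3d^{\alpha/2}$, so $U=U^0$ there. Both targets have mode $0$. By (F2), they are at total variation distance $o(1)$. The same holds for the joint laws of $(X,c)$, and hence, in probability, for the local targets. It suffices to treat $U^0$.

For $U^0$, the blocks of $c$ are independent. By (F1) and $a^2n\to0$, each is within $o(1)$ in total variation of $\mathcal N(0,(1-t)I_n)$.

**Perturbations change the cell.** Let $c\sim\mathcal N(0,(1-t)I_n)$, $x=c+\mu\omega$ and $x'=c+\mu\omega'$, with independent noises. The points $x,x'$ are exchangeable standard Gaussians, and
$$x'-x=-tx+\mu\sqrt{2-t}\,\zeta$$
for a standard Gaussian $\zeta$ independent of $x$. Let $z$ be the point of $\mathcal Z$ nearest to $x$. By exchangeability, the probability that $x,x'$ share a cell is at most
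$$2\,\mathbb P\big(\|x'-z\|\le\|x-z\|\big)=2\,\mathbb P\big(\|x'-x\|^2+2\langle x-z,x'-x\rangle\le0\big).$$
With probability $1-o(1)$, $\|x'-x\|^2\ge nt$. The inner product has $L^2$ norm at most $r(t\sqrt n+\sqrt2\mu)\le nt/5$. By Chebyshev's inequality, the points share a cell with probability at most $0.32+o(1)$.

The map that shrinks each $K_z$ to $K_z'$ has Jacobian $(1+s)^{-n}\ge e^{-1/10}$. It moves points by at most $sr=o(n^{-1/2})$. So $\bigcup_zK_z'$ has Gaussian measure at least $e^{-1/10}-o(1)$. By (D.1), for large $d$,
$$\mathbb P\big(\|\nabla w(x)-\nabla w(x')\|\ge r\big)\ge0.4 .$$
With probability at least $1/4$ over $c$, the conditional probability of this event is at least $1/5$. Also, $\mathbb E\Delta w(x)=\mathbb E\langle\nabla w(x),x\rangle\le2n$. By Markov's inequality, with probability at least $1/8-o(1)$ the center is *good*, meaning that
$$\sigma_w^2(c,\mu)\ge r^2/10,\qquad\Delta w_\mu(c)\le16n,\qquad\|c\|\le2\sqrt n .$$

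**A good block is not Gaussian.** In standardized coordinates, its local target is $\nu\propto e^{-h}\gamma$. Here $\gamma=\mathcal N(0,I_n)$ and $h(\omega)=aw(c+\mu\omega)$. Since $\mathbb E\|\nabla h\|^2\lesssim a^2nt\to0$, (F1) gives $\mathrm{TV}(\nu,\gamma)=o(1)$.

Let $h_i$ be the $L^2(\gamma)$ norm of the degree-$i$ Hermite component of $h$. Then
$$\sum_{i\ge2}i\,h_i^2=a^2t\,\sigma_w^2(c,\mu)\ge\frac{\eta^2}{1000},$$
$$\sum_{i\ge2}i(i-1)h_i^2=\mathbb E\|\nabla^2h\|_F^2\le20\eta\,\mathbb E\Delta h\le320\eta^2 .$$
By Cauchy–Schwarz, $\sum_{i\ge2}h_i^2\gtrsim\eta^2$. By (D.1), $\|\nabla h-\mathbb E\nabla h\|_{L^4}\lesssim\eta$. So (F4) bounds the $L^4$ norm of the part of $h$ of degree at least two by $O(\eta)$.

The projection of $h$ onto $\|\omega\|^2-n$ has norm $\mathbb E\Delta h/\sqrt{2n}=o(\eta)$. Hence the component of $h$ orthogonal to $\mathcal P=\operatorname{span}\{1,\omega_1,\dots,\omega_n,\|\omega\|^2\}$ has $L^2$ and $L^4$ norms of order $\eta$. Using (F4) once more, every $Q\in\mathcal P$ satisfies
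$$\|h+Q\|_{L^4}\lesssim\|h+Q\|_{L^2},\qquad\|h+Q\|_{L^2}\gtrsim\eta.$$
By the Paley–Zygmund inequality, $|h+Q|\gtrsim\eta$ on a set whose $\gamma$-measure is bounded below by an absolute constant. The same holds for its $\nu$-measure.

For any isotropic Gaussian $\gamma'$, we have $\log(\gamma'/\nu)=h+Q$ for some $Q\in\mathcal P$. Therefore
$$\int\big(\sqrt\nu-\sqrt{\gamma'}\big)^2=\mathbb E_\nu\big(1-e^{(h+Q)/2}\big)^2\gtrsim\eta^2 .$$

**Conclusion.** With probability $1-o(1)$, at least $k/10$ blocks are good. The Hellinger affinity $\int\sqrt{\nu\gamma'}$ is multiplicative over blocks. So the affinity between $\nu_{c,t}$ and any isotropic Gaussian is at most $e^{-c_1k\eta^2}$, for an absolute constant $c_1>0$. Total variation distance is at least one minus the affinity, and $k\eta^2\to A^{(1+3\alpha)/(1+\alpha)}$. Taking $c_0=c_1/2$ absorbs the $o(1)$ terms. ∎
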